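\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cav}{\operatorname{cav}}
\allowdisplaybreaks

\begin{document}

\title{Empirical Coordination with Rate-Limited Feedback for Strictly Causal and Causal Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel feedback enlarges the set of joint distributions that an encoder and a decoder can coordinate. We determine how much feedback is needed. For an i.i.d. source and a memoryless channel over finite alphabets, with a strictly causal or causal encoder, we characterize the achievable distributions at every feedback rate and prove an exponential strong converse. The known results without feedback and with perfect feedback are the two extreme cases. The information constraints involve a dialogue between the terminals, and a binary example shows that its number of rounds cannot be bounded. An equivalent form uses a concave envelope and no auxiliary random variable. A link of rate $H(Y|X)$, the entropy of the channel output given its input, always replaces perfect feedback. For strictly causal encoding, no smaller rate does so for all targets, provided $I(X;Y)$ is strictly between zero and the source entropy and the decoder has at least as many symbols as the source.
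\end{abstract}

\section{Introduction}

An encoder that observes the channel output can tell the decoder how to act on it. This is why feedback matters in empirical coordination \cite{CPC}, where the source $U$, the channel input $X$, the channel output $Y$ and the decoder's output $V$ must have prescribed joint frequencies. Cuff and Schieler \cite{CS} characterized the achievable distributions for strictly causal and causal encoders without feedback. Le Treust \cite{LT} did so with perfect feedback. In the strictly causal case his information constraint is, up to the case of equality,
\begin{equation}
I(X;Y)-I(U;V|X,Y)\geq 0. \label{eq:LT}
\end{equation}
His encoder receives every channel output, at no cost.

The related problem of causal state communication is solved in \cite{CKM} without feedback and in \cite{BL} with perfect feedback. Markov channels without feedback are studied in \cite{ZLO}. The most general feedback result that we know for coordination is due to Le Treust and Bloch \cite[Th.~IV.4]{LB}. There the encoder observes a second, noisy output of the channel. In all these models the decoder is passive: it does not choose what is fed back. Coded feedback of limited rate has been studied for message transmission, for instance in \cite{WW}, but to our knowledge not for coordination.

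Here the decoder may send back arbitrary functions of its past observations, at total rate $R$. We characterize the achievable distributions for every $R\geq0$, for strictly causal and for causal encoding. Outside this set, the probability of coordination vanishes exponentially. The result contains both theorems of \cite{LT} and their counterparts in \cite{CS}. It extends to a noisy return channel and to the passive feedback of \cite{LB}. We deduce the smallest feedback rate under which \eqref{eq:LT} remains sufficient.

Our information constraints resemble those of two-way source coding, due to Kaspi \cite{Kaspi} and extended to coordination in \cite{YGA}. Their converses do not apply here. The decoder's observations depend on its own earlier messages, and the encoder's replies travel in the very symbols that must be coordinated. The main step of our converse shows that the channel outputs and feedback symbols that follow time $i$ form a dialogue about $(U_i,Y_i)$, and that this remains nearly true after conditioning on success. The conditioning technique follows Tyagi and Watanabe \cite{TW}. The description of unbounded interaction by a concave envelope is due to Ma and Ishwar \cite{MI}.

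Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:main} gives the characterization. Sec.~\ref{sec:rate} compares it with earlier results and evaluates minimal feedback rates. Sec.~\ref{sec:ex} treats a binary example and Sec.~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{System model}\label{sec:model}

The alphabets $\mc U,\mc X,\mc Y,\mc V$ are finite. The source is i.i.d. with law $\PP_{\sf u}$, which we take of full support. The channel is memoryless with transition probability $\mc T(y|x)$. We write $\|\cdot\|$ for the total variation distance, $h$ for the binary entropy and $Y_i^j=(Y_i,\dots,Y_j)$. Information is in nats unless stated otherwise.

\begin{definition}
A code of length $n$ with strictly causal encoder consists of finite sets $\mc F_1,\dots,\mc F_n$ and functions
\begin{align*}
f_i&:\mc U^{i-1}\times\mc F_1\times\dots\times\mc F_{i-1}\to\mc X,\\
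\psi_i&:\mc Y^i\to\mc F_i,\qquad g:\mc Y^n\to\mc V^n.
\end{align*}
It operates by $X_i=f_i(U^{i-1},F^{i-1})$, $F_i=\psi_i(Y^i)$ and $V^n=g(Y^n)$. For a causal encoder, $X_i=f_i(U^i,F^{i-1})$. The feedback rate of the code is $\frac1n\sum_i\ln|\mc F_i|$.
\end{definition}

Let $Q^n$ be the empirical distribution of $(U^n,X^n,Y^n,V^n)$, and let $\QQ$ be a target distribution on $\mc U\times\mc X\times\mc Y\times\mc V$.

\begin{definition}
The pair $(\QQ,R)$ is achievable if, for every $\varepsilon>0$ and all large $n$, some code of feedback rate at most $R+\varepsilon$ satisfies $\Pr(\|Q^n-\QQ\|\geq\varepsilon)\leq\varepsilon$. The least such $R\geq0$ is denoted by $R^\star(\QQ)$, with $R^\star(\QQ)=\infty$ if there is none.
\end{definition}

The set of achievable pairs is closed. Perfect feedback is the case $F_i=Y_i$, of rate $\ln|\mc Y|$, and it can simulate any other feedback.

\section{Characterization of achievable pairs}\label{sec:main}

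We treat both encoders together by means of Shannon strategies \cite{Sh}. For causal encoding, let $\mc S$ be the set of all maps $s:\mc U\to\mc X$. For strictly causal encoding, let $\mc S$ be the set of constant maps, so that $S$ below is simply $X$. Put
\[
\mu_s(u,y)=\PP_{\sf u}(u)\,\mc T(y|s(u)).
\]

\begin{definition}\label{def:dial}
A \emph{dialogue} with $r$ rounds is a distribution of finite-valued variables $(S,U,Y,W,V)$, where $W=(W_1,\dots,W_{2r})$, of the form
\begin{multline*}
P(s)\,\mu_s(u,y)\prod_{k\text{ odd}}P(w_k|s,y,w^{k-1})\\
\times\prod_{k\text{ even}}P(w_k|s,u,w^{k-1})\times P(v|s,y,w).
\end{multline*}
We set $X=S(U)$.
\end{definition}

The odd messages come from the decoder and the even ones from the encoder. Any of them may be constant. The information constraints are
\begin{align}
I(S;Y)-I(U;W|S,Y)&\geq0,\label{eq:fw}\\
R-I(Y;W|S,U)&\geq0.\label{eq:bw}
\end{align}
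The \emph{defect} $\dd(\QQ,R)$ measures how far they are from being met by a dialogue with marginal $\QQ$:
\begin{multline}
\dd(\QQ,R)=\inf\max\big\{\|P_{UXYV}-\QQ\|,\\
I(U;W|S,Y)-I(S;Y),\ I(Y;W|S,U)-R\big\}.\label{eq:defect}
\end{multline}
The infimum is over all dialogues, with any number of rounds.

\begin{theorem}[Rate-limited feedback]\label{th:main}
Consider a strictly causal or causal encoder, a target $\QQ$ and a rate $R\geq0$.

1) If $\dd(\QQ,R)=0$, then $(\QQ,R)$ is achievable.

2) If $\dd(\QQ,R)>0$, then $(\QQ,R)$ is not achievable. Moreover, for each $0<\varepsilon<\dd(\QQ,R)$ there is $\gamma_0>0$ such that every code of any length $n$ and of feedback rate at most $R+\varepsilon$ satisfies
\[
\Pr(\|Q^n-\QQ\|<\varepsilon)\leq e^{-n\gamma_0}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:ach} and~\ref{app:conv}.

The auxiliary random variables can be eliminated. For a nonnegative measure $\nu$ on $\mc U\times\mc Y$ and vectors $\alpha\in\R_+^{\mc U}$, $\beta\in\R_+^{\mc Y}$, let $\alpha\beta\nu$ be the measure $\alpha(u)\beta(y)\nu(u,y)$. Call a function $G$ of $\nu$ \emph{separately concave} if it is positively homogeneous of degree one and, for every $\nu$, $G(\alpha\beta\nu)$ is concave in $\alpha$ and concave in $\beta$. Let $\cav G$ be the least separately concave majorant of $G$. For $\phi:\mc U\times\mc X\times\mc Y\times\mc V\to\R$ and $\lambda_1,\lambda_2\geq0$, define
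\begin{multline*}
G_s(\nu)=\sum_y\max_v\sum_u\nu(u,y)\,\phi(u,s(u),y,v)\\
+\lambda_1H_\nu(U|Y)+\lambda_2H_\nu(Y|U),
\end{multline*}
where the entropies are extended to measures by homogeneity.

\begin{theorem}[Form without auxiliary variables]\label{th:dual}
For either encoder, $(\QQ,R)$ is achievable if and only if, for all $\phi$ and all $\lambda_1,\lambda_2\geq0$,
\begin{multline*}
\E\phi+\lambda_1\big(H(U)-I(X;Y)\big)+\lambda_2\big(H(Y|X)-R\big)\\
\leq\max_{s\in\mc S}\,(\cav G_s)(\mu_s),
\end{multline*}
where the left side is computed under $\QQ$.
\end{theorem}

The proof, in Appendix~\ref{app:dual}, applies the method of \cite{MI} to Theorem~\ref{th:main}. Two extensions are proved in Appendix~\ref{app:ext}.

\begin{proposition}[Noisy feedback]\label{prop:ext}
1) Theorem~\ref{th:main} remains true if the feedback link is a finite memoryless channel of capacity $R$, with independent noise, input $\psi_i(Y^i)$ and output $F_i$. The condition on the feedback rate of the code is then dropped.

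2) Let the forward channel be $\mc T(y,z|x,u)$, and let the encoder also observe $Z^{i-1}$ at time $i$. Theorem~\ref{th:main} remains true with $\mu_s(u,z,y)=\PP_{\sf u}(u)\mc T(y,z|s(u),u)$, and with $(U,Z)$ in place of $U$ in the target, in the encoder's kernels and in \eqref{eq:defect}.
\end{proposition}

\section{Limited feedback replaces perfect feedback}\label{sec:rate}

The results of this section are proved in Appendix~\ref{app:rate}. At both ends of the range of $R$, one round is enough.

\begin{corollary}\label{cor:ends}
Consider either encoder.

1) Let $R\geq H(Y|X)$. Then $(\QQ,R)$ is achievable if and only if $\QQ$ is induced by a distribution $P(s)\mu_s(u,y)P(v|s,u,y)$ with $I(S;Y)\geq I(U;V|S,Y)$.

2) The pair $(\QQ,0)$ is achievable if and only if $\QQ$ is induced by a distribution $P(s)\mu_s(u,y)P(w|s,u)P(v|s,y,w)$ with $I(S;Y)\geq I(U;W|S,Y)$.
\end{corollary}

Part 1 gives Theorems III.1 and III.2 of \cite{LT}, including the case of equality, with feedback rate $H(Y|X)$ instead of perfect feedback. Part 2 gives the strictly causal and causal regions of \cite{CS}. In the setting of Proposition~\ref{prop:ext}.2, its proof gives the coordination constraint of \cite[Th.~IV.4]{LB}. That theorem also treats an additional message and state leakage, which we do not consider.

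We next ask whether the rate $H(Y|X)$ can be lowered. In the rest of this section the encoder is strictly causal and
\[
\QQ=\PP_{\sf u}(u)\,\QQ(x)\,\mc T(y|x)\,\QQ(v|u,x,y),
\]
which is necessary for achievability. Let $\Pi=\QQ(U=\cdot\,|X,Y,V)$ be the posterior law of the source, viewed as a random variable.

\begin{theorem}[Feedback needed for \eqref{eq:LT}]\label{th:thr}
Consider strictly causal encoding.

1) If equality holds in \eqref{eq:LT}, then
\[
I(Y;\Pi|X)\leq R^\star(\QQ)\leq H(Y|X).
\]

2) If \eqref{eq:LT} holds and $I(Y;\Pi|X)=0$, then $R^\star(\QQ)=0$.

3) Suppose $|\mc V|\geq|\mc U|$ and fix an input law with $0<I(X;Y)<H(U)$. All targets with this input law that satisfy \eqref{eq:LT} strictly are achievable at rate $R$ if and only if $R\geq H(Y|X)$.
\end{theorem}

In particular, a target with equality in \eqref{eq:LT} needs a positive feedback rate exactly when $I(Y;\Pi|X)>0$. In the example of \cite[Sec.~V]{LT}, $V$ equals $(U,X,Y)$ with probability $1-\alpha$ and is otherwise uniform on the seven other triples. The law of $\Pi$ given $(X,Y)=(x,y)$ is the same for all $(x,y)$. Hence the achievable targets of that example need no positive feedback rate.

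For targets with a group structure, the whole trade-off is a single-letter rate-distortion function.

\begin{theorem}[Homomorphic targets]\label{th:group}
Consider strictly causal encoding. Let $\mc U$ and $\mc V$ be groups, let $U$ be uniform, and let $V=\theta_{X,Y}(U)$ under $\QQ$, where each $\theta_{x,y}$ is a homomorphism. For nonempty $D\subseteq\mc Y$, let $c(x,D)$ be the logarithm of the index of $\bigcap_{y\in D}\ker\theta_{x,y}$ in $\mc U$. Then
\[
R^\star(\QQ)=\min I(Y;D|X),
\]
where the minimum is over random sets $D$ with $Y\in D$ and $\E\,c(X,D)\leq I(X;Y)$, and $\min\emptyset=\infty$.
\end{theorem}

Here the decoder returns a list that contains its observation, and the encoder answers for every element of the list.

\section{Example: binary source and channel}\label{sec:ex}

Let the encoder be strictly causal, let $U$ be Bernoulli$(p)$, and let $Y=X\oplus N$ with $N$ Bernoulli$(q)$, $0<q<1/2$. Fix an input law. The target is $V=U\cdot N$: the decoder reproduces the source when the channel has flipped the input, and returns $0$ otherwise. Let $R_r(\QQ)$ be the least $R$ for which \eqref{eq:defect} vanishes when only dialogues with $r$ rounds are allowed. Put $\ell(z)=(1+z)\ln(1+z)-z\ln z$.

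\begin{proposition}\label{prop:ex}
1) Let $p=1/2$ and $t=I(X;Y)/\ln2$. If $t<q$, then $R^\star(\QQ)=\infty$. Otherwise
\[
R^\star(\QQ)=R_1(\QQ)=h(q)-t\,h(q/t).
\]

2) Let $p=q=1/10$ and $J=p^2\int_1^9\ell(z)\,dz\simeq0.2076$. Choose the input law so that $I(X;Y)=h(p)-J\simeq0.1175$, which is below capacity. Then
\[
R^\star(\QQ)=h(p)-J-4p^2\ln2\simeq0.0898,
\]
and $R_r(\QQ)\geq R^\star(\QQ)+7\cdot10^{-5}/r^2$ for every $r\geq1$.
\end{proposition}

The proof is in Appendix~\ref{app:ex}. In part 1, with $q=0.1$ and a uniform input, $R^\star\simeq0.098$ bit. By comparison, $H(Y|X)\simeq0.469$ bit and uncoded feedback takes $1$ bit.

Part 2 shows that Theorem~\ref{th:main} becomes false under any bound on the number of rounds, even for binary alphabets. Its value of $R^\star$ rests on the function and the protocol found in \cite{MI} for computing AND at one terminal. A gap of order $1/r^2$ was proved in \cite{BGPW} for the information complexity of AND.

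\section{Conclusion}\label{sec:concl}

For finite memoryless sources and channels, with strictly causal or causal encoding, we have determined the trade-off between empirical coordination and feedback rate, with a strong converse. One round of interaction is optimal at rate zero and at rates of at least $H(Y|X)$. In between, unboundedly many rounds may be needed. Our general characterization is therefore an infimum over dialogues, or a concave envelope, and not a formula with a fixed number of auxiliary variables.

\appendix

We use the uniform continuity of conditional entropy \cite[Lemma~2]{Winter}. If two laws of $(Z_1,Z_2)$ are within $\tau\leq1$ in total variation, and the alphabet of $Z_1$ has at most $|\mc U\times\mc Y|$ letters, then their values of $H(Z_1|Z_2)$ differ by at most
\begin{equation}
\omega(\tau)=2\tau\ln|\mc U\times\mc Y|+(1+\tau)\,h\Big(\frac{\tau}{1+\tau}\Big).\label{eq:cont}
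\end{equation}
This bound does not depend on the alphabet of $Z_2$.

\subsection{Achievability proof of Theorem \ref{th:main}}\label{app:ach}

Each message is implemented by Wyner--Ziv coding with the likelihood encoder of \cite{SCP}. We recall the argument.

\begin{lemma}\label{lem:wz}
Let $W-Z_1-Z_2$ be a finite-valued Markov chain, let $\rho>I(Z_1;W|Z_2)$, and let $(Z_1^m,Z_2^m)$ be i.i.d. There are schemes with shared randomness such that:
\begin{itemize}
\item the holder of $Z_1^m$ produces $W^m$ and sends one of $\lceil e^{m\rho}\rceil$ indices;
\item the holder of $Z_2^m$ then produces $\hat W^m$;
\item as $m\to\infty$, the law of $(Z_1^m,Z_2^m,W^m,\hat W^m)$ is within $o(1)$ in total variation of that of $m$ independent copies of $(Z_1,Z_2,W,W)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Choose $\rho'\geq0$ with $\rho+\rho'>I(Z_1;W)$, and with $\rho'<I(Z_2;W)$ unless $\rho'=0$. Draw codewords $W^m(j,l)$ i.i.d. from $P_W$, with indices of rates $\rho$ and $\rho'$.

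In an auxiliary experiment, draw $(j,l)$ uniformly and generate $(Z_1^m,Z_2^m)$ from $W^m(j,l)$ through $P_{Z_1Z_2|W}$. There the three sequences are jointly i.i.d. The index $l$ can be decoded from $j$, $Z_2^m$ and the codebook with vanishing error. By the Markov chain, the posterior of $(j,l)$ depends only on $Z_1^m$ and the codebook.

The actual sender samples $(j,l)$ from this posterior and sends $j$. The soft covering lemma \cite{Cuff} states that, since $\rho+\rho'>I(Z_1;W)$, the joint laws of the codebook and $Z_1^m$ in the two experiments are within $o(1)$. All other kernels are the same in both.
\end{IEEEproof}

Consider first a dialogue with $r$ rounds that satisfies \eqref{eq:fw} strictly. Start from i.i.d. $(S^m,U^m,Y^m)$ and apply Lemma~\ref{lem:wz} to $W_1,\dots,W_{2r}$ in turn. At step $k$ the terminals hold $(S,Y,W^{k-1})$ and $(S,U,W^{k-1})$. The decoder finally draws $V^m$ through $P(v|s,y,w)$. By the triangle inequality, the result is within $o(1)$ of $m$ independent copies of the dialogue. Up to an arbitrarily small slack, the total rates are
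\begin{align*}
\textstyle\sum_{k\text{ even}}I(U;W_k|S,Y,W^{k-1})&=I(U;W|S,Y),\\
\textstyle\sum_{k\text{ odd}}I(Y;W_k|S,U,W^{k-1})&=I(Y;W|S,U).
\end{align*}
The missing terms of the two chain rules vanish by Definition~\ref{def:dial}. Choose the slack so that the encoder's total rate stays below $I(S;Y)$.

We run these exchanges in a block-Markov code with $\bar b$ blocks of length $m$.
\begin{itemize}
\item \emph{Schedule.} Each block $b\leq\bar b-r$ has its own exchange, with independent randomness. For $j=1,\dots,r$, the decoder's $j$th index is fed back at the end of block $b+j-1$. The encoder's $j$th reply is carried by block $b+j$. Let $M_b$ be the $r$-tuple of replies carried by block $b$, with unused entries fixed.
\item \emph{Random codebook.} Each block has an independent codebook $S_b^m(\cdot)$, drawn i.i.d. from $P(s)$.
\item \emph{Encoding.} The encoder knows $M_b$ before block $b$ starts. It applies the strategies $S_b^m(M_b)$ letter by letter to the source. This respects the causality constraint.
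\item \emph{Decoding.} After block $b$, the decoder decodes $M_b$ over the memoryless channel $\sum_u\mu_s(u,y)$. It thereby learns $S_b^m(M_b)$ and the replies.
\end{itemize}

Consider the ideal system in which the decoder is given the true $M_b$ after block $b$. The codebook of block $b$ is independent of $M_b$. Hence the strategies, source symbols and outputs of that block are i.i.d. with law $P(s)\mu_s(u,y)$, and are independent of the randomness of its exchange. So each exchange behaves as above. By the random coding theorem, each $M_b$ is decodable with vanishing error. The real and ideal systems coincide until the first decoding error.

Take $m=\lfloor n/\bar b\rfloor$ and fill the remaining positions arbitrarily. With probability tending to one, $\|Q^n-P_{UXYV}\|\leq r/\bar b+o(1)$. Fixing the randomness gives a deterministic code. Since $\bar b$ is arbitrary, $(P_{UXYV},I(Y;W|S,U))$ is achievable.

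Now let $\dd(\QQ,R)=0$ and $0<\varepsilon<1$. Take a dialogue for which the maximum in \eqref{eq:defect} is at most $\varepsilon^2$.
\begin{itemize}
\item Suppose $I(S;Y)>\varepsilon$. Add to $W_1$ an independent coin that, with probability $\varepsilon$, makes all messages and $V$ constant. The marginal moves by at most $\varepsilon$, and both conditional informations are multiplied by $1-\varepsilon$. Since $(1-\varepsilon)(I(S;Y)+\varepsilon^2)<I(S;Y)$, the previous case applies.
\item Suppose $I(S;Y)\leq\varepsilon$. Then $I(U;V|S,Y)\leq2\varepsilon$. By Pinsker's inequality, drawing $V$ from $P(v|s,y)$ moves the marginal by at most $\sqrt\varepsilon$. The new marginal is achievable without feedback: share an i.i.d. sequence $S^n$, draw $V^n$ letter by letter, and fix the randomness.
\end{itemize}
Let $\varepsilon\to0$. Since the achievable set is closed, it contains $(\QQ,R)$.

\subsection{Converse proof of Theorem \ref{th:main}}\label{app:conv}

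Fix a code of feedback rate at most $R+\varepsilon$. Let $K_i=(U^{i-1},F^{i-1})$. Then $X_i=S_i(U_i)$, where $S_i\in\mc S$ is a function of $K_i$, and
\[
\Pr(u^n,y^n)=\textstyle\prod_i\mu_{s_i}(u_i,y_i).
\]
The event $\|Q^n-\QQ\|<\varepsilon$ is determined by $(U^n,Y^n)$. We may assume its probability is positive, say $e^{-n\gamma}$. Let $\tilde P$ be the law conditioned on this event. \emph{All entropies and expectations in this subsection are under $\tilde P$.} With $\Lambda_i=-\E\ln\mu_{S_i}(U_i,Y_i)$ and $\Lambda=\sum_i\Lambda_i$,
\begin{equation}
H(U^n,Y^n)=\Lambda-n\gamma.\label{eq:tilt}
\end{equation}

\emph{Step 1: a dialogue for each position.} Consider the sequence of messages
\[
W^{(i)}=\big((K_i,F_i),\,Y_{i+1},\,F_{i+1},\dots,Y_n,\,F_n\big).
\]
It consists of the variables $(U^{i-1},Y_{i+1}^n,F^n)$. Let $\tilde P_i$ be the law of $(U_i,Y_i,W^{(i)},V_i)$ under $\tilde P$. Define another law $P_i'$ of the same variables by
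\begin{align*}
P_i'={}&\tilde P_{K_i}\cdot\mu_{S_i}(U_i,Y_i)\cdot\prod_{j\geq i}\tilde P_{F_j|U^{i-1}Y_i^jF^{j-1}}\\
&\cdot\prod_{j>i}\tilde P_{Y_j|U^iY_{i+1}^{j-1}F^{j-1}}\cdot\tilde P_{V_i|U^{i-1}Y_i^nF^n}.
\end{align*}
The kernels are arbitrary on null conditioning events. Under $P_i'$, the variable $K_i$ is independent of $(U_i,Y_i)$ given $S_i$. The kernels of $F_j$ and $V_i$ do not involve $U_i$. The kernels of $Y_j$, $j>i$, do not involve $Y_i$. So $P_i'$ is a dialogue, after padding with constant messages.

\emph{Step 2: these dialogues are close to $\tilde P$.} Put
\begin{align*}
a_i&=\textstyle\sum_{j\geq i}H(F_j|U^{i-1},Y_i^j,F^{j-1}),\\
b_i&=\textstyle\sum_{j\geq i}H(Y_j|U^{i-1},Y_i^{j-1},F^{j-1}),\\
c_i&=H(V_i|U^{i-1},Y_i^n,F^n).
\end{align*}
By the chain rule, $a_i+b_i=H(Y_i^n,F_i^n|K_i)$. Therefore
\begin{align*}
-\E\ln P_i'&=H(K_i)+\Lambda_i+a_i+b_{i+1}+c_i,\\
H(\tilde P_i)&=H(K_i)+a_i+b_i+c_i+H(U_i|W^{(i)},Y_i,V_i).
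\end{align*}
Subtracting and summing over $i$ gives
\begin{align}
\sum_iD(\tilde P_i\|P_i')&=\Lambda-b_1-\sum_iH(U_i|W^{(i)},Y_i,V_i)\label{eq:d1}\\
&\leq\Lambda-H(Y^n)-H(U^n|Y^n)=n\gamma.\label{eq:d2}
\end{align}
In \eqref{eq:d1}, the terms $b_{i+1}-b_i$ telescope and $b_{n+1}=0$. In \eqref{eq:d2}, $b_1=H(Y^n)$ because $F^{j-1}$ is a function of $Y^{j-1}$. The inequality holds because $(W^{(i)},Y_i,V_i)$ is a function of $(U^{i-1},Y^n)$. The last equality is \eqref{eq:tilt}.

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the rest. Put $(S,U,Y,V)=(S_T,U_T,Y_T,V_T)$ and $W=W^{(T)}$, with $T$ added to the first message. Then $S$ is a function of $W$. The corresponding mixture $P'$ of the $P_i'$ is a dialogue with $n$ rounds. By \eqref{eq:d2} and Pinsker's inequality, $P'$ is within $\tau=\sqrt{\gamma/2}$ of the law of $(S,U,Y,W,V)$ under $\tilde P$.

\emph{Step 3: the information constraints.} We have
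\begin{align}
\tfrac1nH(U^n,Y^n)&\geq H(U,Y|S)-\gamma,\label{eq:c0}\\
\tfrac1nH(U^n,Y^n)&\leq H(Y)+H(U|W,Y),\label{eq:c1}\\
\tfrac1nH(U^n,Y^n)&\leq H(U|S)+R+\varepsilon+H(Y|W,U).\label{eq:c2}
\end{align}
Inequality \eqref{eq:c0} follows from \eqref{eq:tilt}, since $\Lambda/n=-\E\ln\mu_S(U,Y)\geq H(U,Y|S)$.

Inequality \eqref{eq:c1} follows from $H(Y^n)\leq nH(Y)$ and $H(U_i|U^{i-1},Y^n)\leq H(U_i|W^{(i)},Y_i)$.

For \eqref{eq:c2}, we add the two bounds
\begin{align*}
H(U^n,F^n)&\leq\textstyle\sum_i\big(H(U_i|K_i)+H(F_i)\big)\\
&\leq nH(U|S)+n(R+\varepsilon),\\
H(Y^n|U^n,F^n)&=\textstyle\sum_iH(Y_i|U^n,F^n,Y_{i+1}^n)\\
&\leq\textstyle\sum_iH(Y_i|W^{(i)},U_i).
\end{align*}

Combining \eqref{eq:c0} with \eqref{eq:c1} and with \eqref{eq:c2} gives
\begin{align*}
H(U,Y|S)-H(Y)-H(U|S,W,Y)&\leq\gamma,\\
H(Y|S,U)-H(Y|S,W,U)&\leq R+\varepsilon+\gamma.
\end{align*}
The left sides are $I(U;W|S,Y)-I(S;Y)$ and $I(Y;W|S,U)$. The law of $(U,X,Y,V)$ is $\E Q^n$, which is within $\varepsilon$ of $\QQ$. If $\tau\leq1$, we pass to the dialogue $P'$ by \eqref{eq:cont} and obtain
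\[
\dd(\QQ,R)\leq\varepsilon+\gamma+\tau+3\omega(\tau).
\]
The right side does not involve $n$ and tends to $\varepsilon$ as $\gamma\to0$. So $\varepsilon<\dd(\QQ,R)$ forces $\gamma\geq\gamma_0$, for some $\gamma_0>0$ that depends neither on $n$ nor on the code.

\subsection{Proof of Theorem \ref{th:dual}}\label{app:dual}

Every dialogue satisfies $H(U,Y|S)=H(U)+H(Y|X)$. Hence \eqref{eq:fw} and \eqref{eq:bw} read
\begin{align*}
H(U|S,W,Y)&\geq H(U)-I(X;Y),\\
H(Y|S,W,U)&\geq H(Y|X)-R.
\end{align*}
Let $\mc K$ be the set of triples $(P_{UXYV},a,b)$ such that $a\leq H(U|S,W,Y)$ and $b\leq H(Y|S,W,U)$ for some dialogue with that marginal. It is convex, since two dialogues can be mixed with a coin announced in $W_1$. By continuity of entropy, $\dd(\QQ,R)=0$ if and only if
\[
\big(\QQ,\ H(U)-I(X;Y),\ H(Y|X)-R\big)\in\overline{\mc K}.
\]
The support function of $\mc K$ in the direction $(\phi,\lambda_1,\lambda_2)$ is finite only if $\lambda_1,\lambda_2\geq0$. By the separation theorem, it remains to show that it then equals $\max_s(\cav G_s)(\mu_s)$.

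Given $S=s$, the kernels of a dialogue multiply to $P(w|u,y)=\alpha_w(u)\beta_w(y)$. Optimizing the kernel of $V$ and the law of $S$ shows that the support function is $\max_s\bar G_s(\mu_s)$, where
\[
\bar G_s(\nu)=\sup\textstyle\sum_wG_s(\alpha_w\beta_w\nu)
\]
and the supremum is over all finite alternating sequences of kernels.

The function $\bar G_s$ is finite, homogeneous and at least $G_s$. It satisfies $\bar G_s((\alpha'+\alpha'')\nu)\geq\bar G_s(\alpha'\nu)+\bar G_s(\alpha''\nu)$, because the encoder can begin with a bit whose probabilities are proportional to $\alpha'(u)$ and $\alpha''(u)$. The same holds for $\beta$. So $\bar G_s$ is separately concave.

Conversely, a separately concave $G\geq G_s$ is superadditive in $\alpha$ and in $\beta$. Each message splits one of these two factors into a sum. Hence $G(\nu)\geq\sum_wG(\alpha_w\beta_w\nu)$, and $G\geq\bar G_s$. This proves $\bar G_s=\cav G_s$.

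\subsection{Proof of Proposition \ref{prop:ext}}\label{app:ext}

1) For achievability, the decoder's indices are sent with a channel code during the following block, so each round lasts two blocks. This requires $I(Y;W|S,U)<R$. If $R>0$, the coin of Appendix~\ref{app:ach} ensures it for $\varepsilon<R$. If $R=0$, Corollary~\ref{cor:ends}.2 supplies a dialogue in which the decoder sends nothing.

For the converse, let $\mc T'$ be the return channel and $E_i=\psi_i(Y^i)$. Put $\Lambda'=-\sum_i\E\ln\mc T'(F_i|E_i)$. Equation \eqref{eq:tilt} becomes
\[
H(U^n,Y^n,F^n)-\Lambda'=\Lambda-n\gamma,
\]
and this quantity replaces $H(U^n,Y^n)$ in \eqref{eq:c0}--\eqref{eq:c2}. Since $a_1\leq\Lambda'$ and $a_1+b_1=H(Y^n,F^n)$, it is at most $b_1+H(U^n|Y^n,F^n)$. Also $b_1\leq nH(Y)$, and $(W^{(i)},Y_i,V_i)$ is a function of $(U^{i-1},Y^n,F^n)$. So \eqref{eq:d1} is still at most $n\gamma$, and \eqref{eq:c1} still holds.

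In \eqref{eq:c2}, the term $R+\varepsilon$ is replaced by
\[
\frac1n\Big(\sum_iH(F_i)-\Lambda'\Big)\leq\frac1n\sum_i\E\ln\frac{\mc T'(F_i|E_i)}{\pi(F_i)},
\]
where $\pi$ is the capacity-achieving output law. It satisfies $D(\mc T'(\cdot|e)\|\pi)\leq R$ for all $e$. Under $\tilde P$, consider the conditional law of $F_i$ given the past. By the chain rule, its mean divergences from $\mc T'(\cdot|E_i)$ sum to at most $n\gamma$. The logarithm above is bounded on the support of $\mc T'$. By Pinsker's inequality, the right side is at most $R+O(\sqrt\gamma)$, uniformly in $n$. The proof ends as before.

2) Appendices~\ref{app:ach} and~\ref{app:conv} use only that, given the past, the new observations of the two terminals have law $\mu_{S_i}$, and that $X_i$ is determined by $S_i$ and the encoder's new observation. They apply with $(U,Z)$ in place of $U$.

\subsection{Proofs for Section \ref{sec:rate}}\label{app:rate}

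\emph{Proof of Corollary \ref{cor:ends}.} 1) For sufficiency, take $W_1=Y$ and $W_2=V$. Then $I(Y;W|S,U)=H(Y|X)$ and $I(U;W|S,Y)=I(U;V|S,Y)$. For necessity, every dialogue has $I(U;V|S,Y)\leq I(U;W|S,Y)$, and the laws of $(S,U,Y,V)$ lie in a compact set.

2) Sufficiency is a special case of Theorem~\ref{th:main}. For necessity, take dialogues along which the maximum in \eqref{eq:defect} tends to zero, and replace $P(w|s,u,y)$ by $P(w|s,u)$. The divergence between the old and new laws is $I(Y;W|S,U)\to0$. By Pinsker's inequality and \eqref{eq:cont}, the maximum still tends to zero. For each $s$, Carath\'eodory's theorem reduces $W$ to $|\mc U\times\mc Y\times\mc V|+1$ values, preserving $P(u,y,v|s)$ and $H(U|S=s,W,Y)$. We conclude by compactness.\hfill$\blacksquare$

The remaining converses use the following lemma.

\begin{lemma}\label{lem:post}
Let $(\QQ,R)$ be achievable with strictly causal encoding. There are random probability vectors $A$ on $\mc U$ and $B$ on $\mc Y$, jointly distributed with $(U,X,Y,V)\sim\QQ$, such that
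\begin{align}
&\Pr(U=\cdot\,|X,Y,V,A,B)=A,\label{eq:pA}\\
&\Pr(Y=\cdot\,|X,A,B)=B,\label{eq:pB}\\
&\E H(A)\geq H(U)-I(X;Y),\label{eq:hA}\\
&I(Y;A,B|X)=H(Y|X)-\E H(B)\leq R.\label{eq:hB}
\end{align}
Here $H(A)$ and $H(B)$ are the entropies of the realized vectors.
\end{lemma}

\begin{IEEEproof}
Since $\mu_x$ is a product, $U$ and $Y$ are independent given $(X,W^k)$ in every dialogue and for every $k$. Let $A$ and $B$ be their conditional laws given $(X,W)$. Then \eqref{eq:pA} and \eqref{eq:pB} hold. Moreover $I(U;W|X,Y)=H(U)-\E H(A)$ and $I(Y;W|X,U)=H(Y|X)-\E H(B)$.

Take dialogues along which the maximum in \eqref{eq:defect} tends to zero. By compactness, $(U,X,Y,V,A,B)$ converges in law along a subsequence. Property \eqref{eq:pA} says that $\mathbf 1\{U=u\}-A(u)$ is orthogonal to all continuous functions of $(X,Y,V,A,B)$. It therefore passes to the limit, and so does \eqref{eq:pB}. Continuity of entropy gives \eqref{eq:hA} and \eqref{eq:hB}.
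\end{IEEEproof}

\emph{Proof of Theorem \ref{th:thr}.} 1) The upper bound is Corollary~\ref{cor:ends}.1. For the lower bound, \eqref{eq:pA} gives $\Pi=\E[A|X,Y,V]$. By \eqref{eq:hA} and equality in \eqref{eq:LT},
\[
\E H(A)\geq H(U|X,Y,V)=\E H(\Pi).
\]
Strict concavity of entropy forces $A=\Pi$ almost surely. Then \eqref{eq:hB} gives $R\geq I(Y;\Pi|X)$.

2) By assumption, $\QQ(\pi,u|x,y)=\QQ(\pi|x)\pi(u)$. So the encoder can generate $\Pi$ from $(X,U)$. By the definition of $\Pi$, the variable $V$ is independent of $U$ given $(X,Y,\Pi)$, and $I(U;\Pi|X,Y)=I(U;V|X,Y)$. The dialogue with $W_1$ constant and $W_2=\Pi$ shows that $\dd(\QQ,0)=0$.

3) Sufficiency is Corollary~\ref{cor:ends}.1. For necessity, label $\mc Y=\{1,\dots,|\mc Y|\}$ and embed $\mc U$ in $\mc V$. For $t\in[0,1]$, define $\QQ_t$ as follows: with probability $t^Y$ the output $V$ is an independent copy of $U$, and otherwise $V=U$.

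The quantity $I(U;V|X,Y)$ is continuous in $t$. It equals $H(U)$ at $t=0$ and $0$ at $t=1$. Let $t_0\in(0,1)$ be the largest $t$ at which it equals $I(X;Y)$. Under $\QQ_{t_0}$,
\[
\Pi(u)=(1-t_0^Y)\mathbf 1\{u=V\}+t_0^Y\,\PP_{\sf u}(u).
\]
Thus $\min_u\Pi(u)/\PP_{\sf u}(u)=t_0^Y$, and $\Pi$ determines $Y$. Part 1 gives $R^\star(\QQ_{t_0})=H(Y|X)$.

Let $R<H(Y|X)$. Since the achievable set is closed, $(\QQ_t,R)$ is not achievable for $t$ slightly above $t_0$. These targets satisfy \eqref{eq:LT} strictly.\hfill$\blacksquare$

\emph{Proof of Theorem \ref{th:group}.} For achievability, draw $W_1=D$ from $(X,Y)$ and take $W_2=(\theta_{X,y}(U))_{y\in D}$. Then $I(U;W|X,Y)=\E\,c(X,D)$ and $I(Y;W|X,U)=I(Y;D|X)$.

For the converse, apply Lemma~\ref{lem:post} and let $D$ be the support of $B$. By \eqref{eq:pB}, $Y\in D$ almost surely. By \eqref{eq:pA}, the map $\theta_{X,Y}$ is almost surely constant on the support of $A$. By \eqref{eq:pB} again, the same holds for $\theta_{X,y}$ for all $y\in D$. So $A$ is carried by one coset of $\bigcap_{y\in D}\ker\theta_{X,y}$, and $H(A)\leq\ln|\mc U|-c(X,D)$. Now \eqref{eq:hA} gives $\E\,c(X,D)\leq I(X;Y)$, and \eqref{eq:hB} gives $R\geq I(Y;D|X)$.\hfill$\blacksquare$

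\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Given $X$, we identify $Y$ with $N$.

1) In Theorem~\ref{th:group}, $c(x,D)=\mathbf 1\{1\in D\}\ln2$. So $\sigma=\Pr(1\in D)$ must satisfy $q\leq\sigma\leq t$. We have $H(N|X,D)\leq\sigma h(q/\sigma)$, which increases with $\sigma$. Equality with $\sigma=t$ is attained by a list $D\in\{\{0\},\{0,1\}\}$ drawn from $N$ alone. The corresponding dialogue has one round.

2) \emph{Achievability.} Take $9=z_0>z_1>\dots>z_m=1$. In round $j$, the decoder stops the dialogue with probability $1-z_j/z_{j-1}$ if $N=0$. If it has not stopped, the encoder stops with the same probability if $U=0$. A stop gives $V=0$. If no stop occurs, the encoder finally reveals $U$. In all cases $V=U\cdot N$.

The probability of $(U,N)=(u,k)$ and no stop in the first $j$ rounds is $p^2z_j^{2-u-k}$. Hence
\begin{align*}
H(U|X,W)&=p^2\textstyle\sum_j(z_{j-1}-z_j)\,\ell(z_{j-1}),\\
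H(N|X,W)&=p^2\textstyle\sum_j(z_{j-1}-z_j)\,\ell(z_j)+4p^2\ln2.
\end{align*}
As the mesh vanishes, $I(U;W|X,Y)\to h(p)-J=I(X;Y)$ and $I(Y;W|X,U)\to h(p)-J-4p^2\ln2$. Theorem~\ref{th:main} applies.

\emph{Converse.} We use the function of \cite{MI}. For $0\leq a\leq b\leq1/2$, put
\[
\Phi(a,b)=\Phi(b,a)=(1-a)h(b)-a\ln b-a(1-2b),
\]
with $\Phi(0,0)=0$. Extend it to $[0,1]^2$ by $\Phi(a,b)=h(b)$ for $b\geq1/2$ and by $\Phi(1-a,b)=\Phi(a,b)$. It is continuous. For $a<b<1/2$, it is affine in $a$ and
\begin{equation}
\partial_b^2\Phi=-\frac{b-a}{b^2(1-b)}\leq-8(b-a).\label{eq:curv}
\end{equation}
On the diagonal, both partial derivatives equal $(1-a)\ln\frac{1-a}{a}-1+2a$. At $b=1/2$, $\partial_b\Phi=0$. So the pieces join with matching slopes, and $\Phi$ is concave in each variable.

On the set $\mc Z=\{a\in\{0,1\}\text{ or }b=0\}$ we have $\Phi=h(a)+h(b)$. A primitive of $2\ell$ is $(1+z)^2\ln(1+z)-z^2\ln z-z$, which gives $\Phi(p,p)=2J+4p^2\ln2$.

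In a dialogue, the posterior probabilities of $U=1$ and of $N=1$ given $(X,W^k)$ form a martingale. It starts at $(p,p)$, and each message moves only one coordinate. So its final value $(a,b)$ satisfies $\E\Phi(a,b)\leq\Phi(p,p)$. This inequality passes to the limit taken in Lemma~\ref{lem:post}. In that limit $V=U\cdot N$, so $(a,b)\in\mc Z$ almost surely by \eqref{eq:pA} and \eqref{eq:pB}. With \eqref{eq:hA} and \eqref{eq:hB},
\begin{equation}
J+h(p)-R\leq\E\Phi(a,b)\leq2J+4p^2\ln2.\label{eq:sum}
\end{equation}
This gives the value of $R^\star(\QQ)$.

\emph{Bounded number of rounds.} Let
\[
\Psi(a,b)=\min(a,b)\,\big(1-4\max(a,b)\big)_+ .
\]
It is continuous, vanishes on $\mc Z$, and $\Psi(p,p)=0.06$. For $0<\delta\leq1/4$, put $\Phi_\delta=\Phi-4\delta^2\Psi$. Let $\eta$ be the continuous function equal to $-4\delta^2z+\frac43z^3$ on $[0,\delta]$ and constant on each side of this interval. Its values lie in $[-8\delta^3/3,0]$.

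Fix $a<1/4$. The function $b\mapsto\Phi_\delta(a,b)+\eta(b-a)$ is concave, for three reasons.
\begin{itemize}
\item If $a>0$, the slope of $-4\delta^2\Psi$ jumps by $4\delta^2$ at $b=a$, and that of $\eta(b-a)$ jumps by $-4\delta^2$.
\item On $(a,a+\delta)$, the term $\eta''=8(b-a)$ is absorbed by \eqref{eq:curv}.
\item The only other possible jump of slope, at $b=1/4$, is nonpositive.
\end{itemize}
For $a\geq1/4$, $\Phi_\delta(a,\cdot)=\Phi(a,\cdot)$ is concave. The same statements hold with the variables exchanged.

Each message therefore raises $\E\Phi_\delta$ by at most $8\delta^3/3$. For a limit of dialogues with $2r$ messages,
\[
\E\Phi(a,b)=\E\Phi_\delta(a,b)\leq\Phi(p,p)-0.24\,\delta^2+\tfrac{16}{3}r\delta^3.
\]
Taking $\delta=0.03/r$ lowers the right side of \eqref{eq:sum} by $7.2\cdot10^{-5}/r^2$. This proves the bound on $R_r(\QQ)$.

\end{document}
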